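# Basis Invariants at One Random Point Tell Non-Isometric Polyhedral Surfaces Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis invariant network that reads Laplace eigenfunctions at a single point sees only the heat kernel signature of that point. We prove that on polyhedral surfaces this loses almost nothing. Given two compact connected polyhedral surfaces, outside a set of area zero (depending on the pair), two points have the same signature only if an isometry of the surfaces takes one to the other. There is no assumption on eigenvalue multiplicities, topology or genericity, and planar polygons with Dirichlet or Neumann conditions are included. Consequently, pointwise networks approximate in mean square every square-integrable isometry invariant field on a countable collection of surfaces. With one pooling layer, they are universal on compact families of meshes. We also show that a smooth metric on a closed surface is determined by its signature function if its geodesic flow has a dense orbit. All results concern the exact Laplacian of the surface, not a discretization.

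## 1 Introduction

SignNet and BasisNet (Lim et al., 2023) process eigenvectors without depending on a choice of signs or eigenspace bases. The central theoretical question about such models is how much information the invariance discards. The permutation equivariant universality theorem of Lim et al. requires tensors of very high order, and they ask whether something cheaper could suffice. On graphs, the Weisfeiler–Leman hierarchy rules out any fixed order, even for multigraphs with simple spectrum (Hordan et al., 2026).

Their cheapest model is applied to triangle meshes. It predicts a value at $x$ from the numbers $\phi(v_i(x))+\phi(-v_i(x))$, with no communication between points. They observe that it encodes the bilateral symmetry of a shape, and suggest that it could be trained across shapes. For this to work in general, the invariant spectral data at one point must reveal both the shape and the location of the point on it.

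The basis invariant part of these data is the heat kernel signature. Its uniqueness theorem (Sun et al., 2009) assumes a simple spectrum, the signature at every point, and a given homeomorphism between the shapes. There are also reasons to expect failure without these assumptions. The discrete analogues, eigenvalues and graph angles, do not determine trees (Cvetković, 1988). Non-congruent polygons can have the same spectrum (Gordon et al., 1992), and even the same signature at a pair of interior points (Buser et al., 1994).

In this work, we remove all three assumptions for polyhedral surfaces. Between any two such surfaces, coincidences of signatures that do not come from an isometry are confined to a set of area zero. In the language of Kac (1966), any two non-congruent polygonal drums sound different when each is struck once at a random point, provided that we record amplitudes at that point as well as frequencies. Universality of pointwise networks follows.

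## 2 Pointwise Sign and Basis Invariant Networks

**Surfaces.** A *polyhedral surface* $M$ is a compact connected surface, possibly non-orientable or with boundary, glued from finitely many Euclidean triangles. Isometries are intrinsic. A *vertex* is an interior point with total angle different from $2\pi$, or a boundary point with angle different from $\pi$. The only surfaces without a vertex are flat tori, Klein bottles, annuli and Möbius bands. We write $M_{\rm reg}$ for the interior points that are not vertices, and call all other points *singular*.

**Eigenspaces.** Let $L$ be the nonnegative Laplacian associated with the Dirichlet energy. We fix either Dirichlet or Neumann boundary conditions throughout. For an eigenvalue $\lambda$ of multiplicity $d$, let $V_\lambda(x)\in\mathbb R^{d}$ list the values at $x$ of an $L^2$-orthonormal basis of the eigenspace.

### 2.1 Warmup: One Eigenspace at One Point

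The group $O(d)$ acts transitively on each sphere in $\mathbb R^d$. Hence a function of $V_\lambda(x)$ is basis invariant exactly when it is a function of

$$e_\lambda(x)=\|V_\lambda(x)\|^2 .$$

If $d=1$ and $e_\lambda$ is known everywhere, the eigenfunction can be recovered by taking square roots and alternating signs across nodal lines. This is the argument of Sun et al. (2009). It is unavailable when $d>1$, or when only one point is observed.

### 2.2 All Eigenspaces at One Point

Set $e_\lambda=0$ when $\lambda$ is not an eigenvalue. The *signature* of $x$ is $s_M(x)=(e_\lambda(x))_{\lambda\ge0}$. It is equivalent to the diagonal of the heat kernel,

$$p_t(x,x)=\sum_\lambda e^{-t\lambda}e_\lambda(x),\qquad t>0 .$$

**Pointwise BasisNet.** For continuous, compactly supported filters $h_1,\dots,h_k$ and a ReLU network $\phi$, define

$$f(M,x)=\phi\Big(\Big[\sum_\lambda h_j(\lambda)\,e_\lambda(x)\Big]_{j=1}^k\Big). \tag{1}$$

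This uses finitely many eigenspaces. It also has the form of a SignNet, since each feature is a sum of terms $h_j(\lambda_i)v_i(x)^2$.

**Pooled BasisNet.** For predictions about a whole shape, we apply a second network $\rho$ to an average of a vector-valued model (1):

$$F(M)=\rho\Big(\frac1{\operatorname{area}M}\int_M f(M,x)\,dx\Big). \tag{2}$$

## 3 Theoretical Power for Shape Representation Learning

### 3.1 One Point Separates Surfaces

**Theorem 1.** *Let $M$ and $M'$ be polyhedral surfaces. There are sets $N\subset M$ and $N'\subset M'$ of area zero such that, for $x\notin N$ and $x'\notin N'$,*

$$s_M(x)=s_{M'}(x')\iff\text{some isometry }M\to M'\text{ takes }x\text{ to }x' .$$

*If $M$ has a vertex, then $N'$ can be taken to be empty.*

Thus the distributions of signatures on two non-isometric surfaces are mutually singular. Taking $M'=M$ shows that almost every point can be located, up to symmetry, from its signature. A countable union of null sets is null, so the theorem applies simultaneously to any countable collection, such as all meshes with rational coordinates.

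Both exceptions are needed. The polygons of Buser et al. (1994) show that null sets cannot be dropped altogether. For the vertex hypothesis, consider the Klein bottle defined by $(x_1,x_2)\mapsto(x_1+a,-x_2)$ and $(x_1,x_2)\mapsto(x_1,x_2+b)$. The orbit of the origin is $a\mathbb Z\times b\mathbb Z$, so the origin has the same signature as every point of the corresponding rectangular torus.

Theorem 1 follows from two propositions, proved in Appendix B.

**Proposition 1.** *Suppose that $M$ has a vertex. For some $t_1,t_2$, the map $x\mapsto(p_{t_1}(x,x),p_{t_2}(x,x))$ has invertible differential almost everywhere. Every signature-preserving analytic diffeomorphism between connected open subsets of $M_{\rm reg}$ and $M'_{\rm reg}$ is a local isometry.*

The signature determines the echoes heard at $x$ after an impulse at $x$. As $x$ moves, their arrival times change at speed at most $2$. Echoes that return directly from a diffracting vertex attain this speed, and we show that other echoes cannot cancel them. They arrive from a dense set of directions, so they trace out the unit circle of the metric.

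**Proposition 2.** *Suppose that $M$ has a vertex. Every signature-preserving isometry between small discs in $M_{\rm reg}$ and $M'_{\rm reg}$ extends to an isometry $M\to M'$.*

The difficulty here is that geodesics branch at vertices, so an echo does not identify the path that produced it. We use a differential identity, special to dimension two, for the difference of two wave kernels that agree on the diagonal. It forces their first disagreement to occur at the same time everywhere. We then show that this is impossible near a diffracting cone point or a boundary edge.

### 3.2 Pointwise Networks Are Universal

**Corollary 1.** *Draw $M$ from a distribution on countably many polyhedral surfaces, and draw $x$ uniformly from $M$. Every square-integrable, isometry invariant Borel function of $(M,x)$ is a mean-square limit of networks of the form (1).*

Every network (1) is isometry invariant, so no larger class of targets is possible.

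By a *compact family of meshes* we mean finitely many triangulations, each with a compact set of edge-length vectors satisfying the strict triangle inequalities.

**Corollary 2.** *On a compact family of meshes, every continuous isometry invariant function is a uniform limit of networks of the form (2).*

The family may contain symmetric shapes, isospectral pairs and eigenvalue crossings. Both corollaries are proved in Appendix C.

### 3.3 Smooth Surfaces with Repeated Eigenvalues

A closed smooth surface has no vertices, but geodesic loops that nearly reverse direction can play their role.

**Theorem 2.** *Let $g$ and $g'$ be smooth metrics on a closed connected surface, with the same signature at every point. If the geodesic flow of $g$ has a dense orbit, then $g=g'$.*

The hypothesis holds whenever $g$ is negatively curved, and nothing is assumed about $g'$ or about multiplicities. The proof is in Appendix D.

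## 4 Related Work

**Spectral invariants in learning.** Lim et al. (2023) show that their networks approximate graph angles and diagonals of spectral convolutions, and they point out the connection with shape descriptors. Their mesh model builds on Koestler et al. (2022). Hordan et al. (2025, 2026) prove incompleteness results on graphs with simple spectrum, and the latter paper gives a complete canonicalization for that case.

**Heat kernel signatures.** The closest results are those of Sun et al. (2009) and X. Wang et al. (2024), which recover the metric from the signature function when the spectrum is simple. Wyman and Xi (2023) locate points on a known manifold with a generic metric. F. Wang et al. (2023) classify closed smooth surfaces with constant signature and locate points on flat Klein bottles. The *two-point* heat kernel on an open set is known to determine a closed smooth manifold (see Feizmohammadi et al., 2021, Theorem 1.5). Proposition 2 uses only its diagonal.

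**Echoes and diffraction.** Diffracted waves have been used in inverse spectral problems by Durso (1990) and Hillairet (2005). Dokmanić et al. (2013) reconstruct convex rooms from echoes at several microphones. We use the classical diffraction formula for cones (Cheeger and Taylor, 1982). The identity behind Lemma 2 is related to the holomorphicity of the Hopf differential and its higher-order analogues, as used by Bryant (1985).

## 5 Conclusion and Discussion

On polyhedral surfaces, pointwise basis invariance almost surely discards only the isometries of the shape. This is in contrast with graphs, where much more expensive spectral models are incomplete.

Our results are qualitative. They do not bound the number of eigenspaces required, or the error from using a cotangent Laplacian. The null set in Theorem 1 depends on both surfaces, and we do not know whether one null set in a surface with a vertex works against all $M'$ at once. We also leave open the case of general smooth surfaces.

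## References

- M. Berger, P. Gauduchon, E. Mazet. *Le spectre d'une variété riemannienne.* Springer, 1971.
- M. Blair, G. A. Ford, J. Marzuola. Strichartz estimates for the wave equation on flat cones. *IMRN*, 2013.
- R. Bryant. Minimal surfaces of constant curvature in $S^n$. *Trans. AMS*, 1985.
- P. Buser, J. Conway, P. Doyle, K.-D. Semmler. Some planar isospectral domains. *IMRN*, 1994.
- J. Cheeger, M. Taylor. On the diffraction of waves by conical singularities I, II. *CPAM*, 1982.
- D. Cvetković. Constructing trees with given eigenvalues and angles. *Linear Algebra Appl.*, 1988.
- I. Dokmanić, R. Parhizkar, A. Walther, Y. Lu, M. Vetterli. Acoustic echoes reveal room shape. *PNAS*, 2013.
- J. Duistermaat, V. Guillemin. The spectrum of positive elliptic operators and periodic bicharacteristics. *Invent. Math.*, 1975.
- C. Durso. *Solution of the inverse spectral problem for triangles.* PhD thesis, MIT, 1990.
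- A. Feizmohammadi, T. Ghosh, K. Krupchyk, G. Uhlmann. Fractional anisotropic Calderón problem on closed Riemannian manifolds. arXiv:2112.03480, 2021.
- C. Gordon, D. Webb, S. Wolpert. Isospectral plane domains and surfaces via Riemannian orbifolds. *Invent. Math.*, 1992.
- L. Hillairet. Contribution of periodic diffractive geodesics. *J. Funct. Anal.*, 2005.
- S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025.
- S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I–IV.* Springer, 1983–85.
- F. John. On linear partial differential equations with analytic coefficients. *CPAM*, 1949.
- F. John. *Plane Waves and Spherical Means.* Interscience, 1955.
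- M. Kac. Can one hear the shape of a drum? *Amer. Math. Monthly*, 1966.
- L. Koestler, D. Grittner, M. Moeller, D. Cremers, Z. Lähner. Intrinsic neural fields. *ECCV*, 2022.
- D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
- J. Sun, M. Ovsjanikov, L. Guibas. A concise and provably informative multi-scale signature based on heat diffusion. *Comput. Graph. Forum*, 2009.
- F. Wang, E. Wyman, Y. Xi. Surfaces in which every point sounds the same. arXiv:2307.06224, 2023.
- X. Wang, E. Wyman, Y. Xi. Hearing the shape of a drum by knocking around. arXiv:2407.18797, 2024.
- E. Wyman, Y. Xi. Can you hear your location on a manifold? arXiv:2304.04659, 2023.

## A Definitions, Notation, and Background

### A.1 Heat and Wave Kernels

Let $W_M(t,x,y)$ be the kernel of $\sin(t\sqrt L)/\sqrt L$. Its diagonal

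$$u_M(t,x)=\sum_\lambda e_\lambda(x)\,\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda}$$

is a distribution determined by the signature. In the plane the kernel is $W_0(t,x-y)=\frac1{2\pi}(t^2-|x-y|^2)_+^{-1/2}$ for $t>0$.

We call a distribution $R(t,x,y)$ a *double wave* if $\partial_t^2R=\Delta_xR=\Delta_yR$. The kernel $W_M$ is a double wave on $M_{\rm reg}$, symmetric in $x$ and $y$.

Near a singular point, $M$ is isometric to an infinite cone or wedge near its apex. We call this the *model* of the point. The half-plane counts as a wedge of angle $\pi$. We use four standard facts.

**(F1) Locality.** Waves travel at speed at most one. Near a singular point, $W_M$ therefore equals the model kernel for short times, and the two heat kernels differ by $o(1)$ uniformly as $t\to0$. Kernels on a quotient are sums over deck transformations. The heat kernel is continuous, and real analytic on $M_{\rm reg}\times M_{\rm reg}$. At the apex of a cone of angle $\alpha$, its diagonal value is $1/(2\alpha t)$.

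**(F2) Unique continuation** (Holmgren; John, 1949). Suppose that a distribution solves the wave equation on a flat surface and vanishes on $(-T,T)\times U$, with $U$ open. Then it vanishes near $(t,z)$ whenever a path of length less than $T-|t|$ joins $z$ to $U$.

**(F3) Wavefront sets** (Hörmander, Theorems 8.2.4, 8.3.1 and 26.1.1). If $R$ is a double wave, every $(t,x,y;\sigma,\xi,\eta)\in\mathrm{WF}(R)$ satisfies $|\xi|=|\eta|=|\sigma|\neq0$. This set is invariant under the Hamilton flows of both wave operators. The restriction of $R$ to $x=y$ is well defined. Its wavefront set consists of covectors of the form $(t,x;\sigma,\xi+\eta)$ with $(t,x,x;\sigma,\xi,\eta)\in\mathrm{WF}(R)$.

**(F4) Diffraction** (Cheeger and Taylor, 1982; see also Blair et al., 2013). On a cone of angle $\alpha$, consider points with radii $r,r'$ and angular difference $\vartheta$, where $\vartheta\pm\pi\notin\alpha\mathbb Z$. Near the hypersurface $t=r+r'$, the wave kernel is smooth up to each side. Its jump is a nonzero constant times $(rr')^{-1/2}D_\alpha(\vartheta)$, where

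$$D_\alpha(\vartheta)=\cot\frac{\pi(\pi+\vartheta)}{\alpha}+\cot\frac{\pi(\pi-\vartheta)}{\alpha}.$$

Call $\xi$ a *slope* at $x$ if $(t,x;1,\xi)\in\mathrm{WF}(u_M)$ for some $t>0$. By (F3), every slope satisfies

$$|\xi|\le2. \tag{3}$$

If a diffeomorphism $\tau$ preserves signatures, then $d\tau^\top$ maps the slopes at $\tau(x)$ onto the slopes at $x$.

### A.2 Unfolding

A vertex is *diffractive* unless it is an interior point of angle $2\pi/k$ or a boundary point of angle $\pi/k$, for a positive integer $k$. A surface is diffractive if it has such a vertex.

At every other singular point, the model is the plane modulo a finite group. Eigenfunctions lift to smooth solutions of the Helmholtz equation there, with a sign change across each mirror in the Dirichlet case. We continue geodesics through these points by lifting them to straight lines.

For $x\in M_{\rm reg}$, let $O_x\subset T_xM=\mathbb R^2$ be the set of velocities whose geodesics meet no diffractive vertex up to time one. It is open and star-shaped. The kernel $W_M$ lifts through $\exp_x$ to a double wave on $\mathbb R\times O_x\times O_x$.

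If $M$ is not diffractive, it is a compact flat orbifold, so $M=\mathbb R^2/\Gamma$ for a wallpaper group $\Gamma$. For a character $\chi:\Gamma\to\{\pm1\}$ given by the boundary condition,

$$u_M(t,x)=\frac1{2\pi}\sum_{\gamma\in\Gamma}\chi(\gamma)\,(t^2-q_\gamma(x))_+^{-1/2},\qquad q_\gamma(x)=|\gamma x-x|^2 . \tag{4}$$

The function $q_\gamma$ takes one of three forms:

- a constant, for a translation;
- $4\sin^2(\vartheta/2)\,|x-c|^2$, for a rotation by $\vartheta$ about $c$;
- $4\operatorname{dist}(x,A)^2+\ell^2$, for a reflection or glide with axis $A$ and shift $\ell$.

A nonconstant $q_\gamma$ thus determines $\gamma$ up to inversion. Its total coefficient in the sum (4) is $\pm1$ if $\gamma$ is an involution, and $\pm2$ otherwise. The surface has a vertex exactly when $\Gamma$ contains a nontrivial rotation.

## B Proof of the Separation Theorem

### B.1 Direct Echoes Cannot Cancel

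**Lemma 1.** *Let $M$ be diffractive. For almost every $x$, there is a dense set of unit vectors $\theta$ with the following property. For some $t>0$, the covector $(t,x;1,2\theta)$ lies in $\mathrm{WF}(u_M)$, and $u_M$ is microlocally in $L^2$ there.*

*Proof.* We first show that the directions from $x$ that hit a diffractive vertex are dense. Otherwise $O_x$ contains an infinite sector, and hence a disc of radius greater than $\operatorname{diam}M$. Join the image of its center to a nearest diffractive vertex by a shortest path. This path lifts into the disc, endpoint included, which contradicts the definition of $O_x$.

Next, let $C$ be the model of a diffractive vertex, and consider a point of $C$ at radius $r$. If $C$ is a cone, (F4) shows that $u_C$ jumps across $t=2r$ by a nonzero multiple of $D_\alpha(0)=2\cot(\pi^2/\alpha)$. This is finite and nonzero because $2\pi/\alpha$ is not an integer.

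If $C$ is a wedge of angle $\beta$, we obtain its kernel by reflection in the cone of angle $2\beta$. At polar angle $\omega$, the jump is a nonzero multiple of $D_{2\beta}(0)\pm D_{2\beta}(2\omega)$. The function $D_{2\beta}$ is meromorphic and nonconstant. So (F4) applies and gives a nonzero jump for all but finitely many $\omega$. We discard the points $x$ on geodesics that leave a corner at an exceptional angle or along an edge. They form a null set.

Now suppose that the geodesic from $x$ in direction $\theta$ first hits a diffractive vertex at distance $r$. Take $\epsilon$ small, put $z=(r-\epsilon)\theta$, and let $O\subset O_x$ be a thin neighborhood of the segment $[0,z]$. We can also place $O$ along a radial segment of the model $C$, so that the two placements agree near $z$. Then $R=W_M-W_C$ is a double wave on $\mathbb R\times O\times O$. By (F1), it vanishes near $(2\epsilon,z,z)$.

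The Hamilton flow in the first variable, followed by that in the second, gives

$$(2r,0,0;1,\theta,\theta)\longmapsto(r+\epsilon,z,0;1,\theta,\theta)\longmapsto(2\epsilon,z,z;1,\theta,\theta).$$

By (F3), the first covector is not in $\mathrm{WF}(R)$. The only way to write $2\theta$ as a sum of two unit vectors is $\theta+\theta$. Hence $u_M-u_C$ is microlocally smooth at $(2r,0;1,2\theta)$. This covector is conormal to the hypersurface across which the locally bounded function $u_C$ has a nonzero jump. Both claims follow. ∎

### B.2 Proof of Proposition 1

**Rank.** Suppose that the differentials of the functions $p_t(x,x)$ span a space of dimension at most one at every point. On some open set, the signature is then a function of a single smooth coordinate.

If $M$ is diffractive, all slopes at a point of this set are parallel, contrary to Lemma 1. Otherwise, choose a point of the set where distinct functions $q_\gamma$ take distinct values. By (4), each nonconstant $q_\gamma$ is constant near that point along a level curve of the coordinate. But $\Gamma$ contains rotations by one angle about three noncollinear centers, and their functions $q_0,q_1,q_2$ separate the points of the plane.

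Hence some pair $t_1,t_2$ has a Jacobian that is not identically zero. It is analytic on the connected set $M_{\rm reg}$, so it is nonzero almost everywhere.

Now let $\tau$ be a signature-preserving analytic diffeomorphism. There are three cases.

**Both surfaces are diffractive.** By (3) and Lemma 1, the closed convex hull of the slopes is the disc of radius $2$ at almost every point of either surface. So $d\tau$ is orthogonal almost everywhere, and by continuity everywhere.

**Exactly one is diffractive.** At almost every point of the other surface, distinct functions $q_\gamma$ take distinct values. Near such a point and any $t>0$, the sum (4) is either smooth, or smooth plus a nonzero multiple of one function $(t^2-q)_+^{-1/2}$. It is therefore not microlocally in $L^2$ at any covector of its wavefront set. This contradicts Lemma 1, so the case does not occur.

**Neither is diffractive.** Compare the two sums (4) at a point where distinct analytic functions among the $q_\gamma$ and $q'_{\gamma'}\circ\tau$ take distinct values. We obtain:

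$(*)$ Composition with $\tau$ is a coefficient-preserving bijection between the nonconstant functions of $\Gamma'$ and those of $\Gamma$.

For the three rotations above, $q_1-q_0$ and $q_2-q_0$ are affine coordinates on the plane. By $(*)$, their compositions with $\tau^{-1}$ are polynomials, so $\tau^{-1}$ is polynomial. The function $q_0\circ\tau^{-1}$ has degree at most two and $q_0$ has positive definite quadratic part, so $\tau^{-1}$ is affine. Then $q_0\circ\tau^{-1}$ must belong to a rotation, so $\tau$ is a similarity.

By the coefficients in $(*)$, the group $\Gamma$ contains a half-turn exactly when $\Gamma'$ does. The largest value of $4\sin^2(\vartheta/2)$ is $4$ for both groups in that case. Otherwise it is $3$ for both, by the crystallographic restriction. So the similarity has ratio one. ∎

### B.3 Proof of Proposition 2

Let $\tau$ be the given isometry. If $M$ is not diffractive, neither is $M'$, by Section B.2. Identify the two planes through $\tau$. By $(*)$, the groups $\Gamma$ and $\Gamma'$ have the same non-translations. The complement of a proper subgroup generates a group, so $\Gamma=\Gamma'$ and $\tau$ extends.

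From now on, $M$ is diffractive.

**Step 1: a common cover.** Consider any germ of a signature-preserving isometry, taking $x\in M_{\rm reg}$ to $x'\in M'_{\rm reg}$. Let $r$ and $r'$ be the distances from these points to the singular sets. We claim that $r=r'$.

Suppose that $r'<r$. By analyticity, the signatures pulled back by the exponential maps agree on the disc of radius $r'$. Some boundary point $v$ of this disc maps to a singular point of $M'$, with model $C$, and to a regular point of $M$. Evaluate $4\pi t\,p_t$ on the diagonal at $v+\sqrt t\,z$, where $z\cdot v<0$, and let $t\to0$. On $M$ the limit is $1$. On $M'$, by (F1) and scaling, it is $4\pi p^C_1(z,z)$.

Thus $4\pi p_1^C(z,z)=1$ on an open set, and hence on all of $C$. This is false. At the apex of a cone the value is $2\pi/\alpha\ne1$. Along an edge it is $0$ for Dirichlet conditions, and it tends to $2$ far from the apex for Neumann conditions. The case $r<r'$ is symmetric, so the claim holds.

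It follows that $\tau$ and $\tau^{-1}$ continue along every regular path. The space of continuations of $\tau$ therefore covers both $M_{\rm reg}$ and $M'_{\rm reg}$. We check that its metric completion covers both $M$ and $M'$.

Near a boundary point the regular part is simply connected, so it lifts isometrically. Near an interior vertex $p$, a continuation can be followed indefinitely along small circles about $p$. The singular point corresponding to $p$ must then be an interior vertex $p'$, since circles about a boundary point meet the boundary. By continuity, $p$ and $p'$ have equal signatures, so (F1) gives them equal angles. In polar coordinates the continuation is $(r,\omega)\mapsto(r,\pm\omega+c)$, which is consequently single valued and bijective. The same holds with the surfaces exchanged.

So $M$ and $M'$ have a common universal cover $S$, with projections $\pi,\pi'$ and deck groups $\Lambda,\Lambda'$. The two lifted signatures agree, and $\pi'=\tau\circ\pi$ on some open set. It remains to show that $\Lambda=\Lambda'$.

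**Step 2: the first disagreement occurs at a constant time.** Suppose that the symmetric difference $E=\Lambda\,\triangle\,\Lambda'$ is nonempty. Put $\varepsilon_\gamma=1$ on $\Lambda\setminus\Lambda'$ and $\varepsilon_\gamma=-1$ on $\Lambda'\setminus\Lambda$. The difference of the lifted wave kernels is

$$R(t,x,y)=\sum_{\gamma\in E}\varepsilon_\gamma W_S(t,x,\gamma y).$$

It is a symmetric double wave on $S_{\rm reg}$ that vanishes on the diagonal. For fixed $y$, its initial velocity is the signed measure $\nu_y$ with mass $\varepsilon_\gamma$ at each $\gamma y$. For almost every $y$ these points are distinct, because a nontrivial isometry has a null fixed set. Define the continuous positive function

$$\delta(x)=\min_{\gamma\in E}d(x,\gamma x).$$

Fix regular points $x_0,x_1$ and a time $T<\delta(x_0)$. By (F1), $R$ vanishes near $(x_0,x_0)$ until slightly after time $T$. Apply Lemma 2 (Appendix E) on the universal cover $O$ of $S_{\rm reg}$. It shows that $R$ vanishes near $(x_1,x_1)$ for $|t|<T$.

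Distances in $S$ are infima of lengths of regular paths. By (F2), $\nu_y$ therefore has no mass at distance less than $T$ from $x_1$, for $y$ near $x_1$. Letting generic $y$ tend to $x_1$ gives $\delta(x_1)\ge T$. Hence $\delta$ is constant.

**Step 3: translation invariance just after that time.** Choose a regular point $x_0$ that lies on no straight segment between vertices, and on no closed regular geodesic of $M$ or $M'$ with orientation-reversing holonomy. This excludes only countably many curves.

Let $c$ be a path of length $\delta$ from $x_0$ to $\gamma x_0$, with $\gamma\in E$. Let $a$ be its initial direction, and let $b$ be the initial direction of the reverse of $\gamma^{-1}c$. Moving the base point by $v$ changes the length by $-(a+b)\cdot v+O(|v|^2)$. Since $\delta$ is constant, $a+b=0$. So $\gamma^{-1}c$ and $c$ join without a corner at $x_0$.

If $c$ met the singular set, its first and last contacts would be vertices, because $c$ is a shortest path. Then $x_0$ would lie on a straight segment between vertices. So $c$ is a straight segment in $S_{\rm reg}$. Unfolded along $c$, the map $\gamma$ is a translation by $\delta a$, since we excluded glides.

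Such segments are isolated and form a compact set, so there are finitely many, with directions $a_1,\dots,a_m$. By compactness, every path from $x_0$ to $Ex_0$ of length close to $\delta$ stays close to one of them.

Write the wave propagator as a product over short time steps. For times up to slightly more than $\delta$, finite speed implies that only chains of intermediate points following these segments contribute. Along them, every factor is Euclidean. Hence, for some $\kappa>0$,

$$R(t,x,y)=\sum_{j=1}^m\pm W_0(t,x-y-\delta a_j)\qquad\text{for }|t|<\delta+3\kappa\text{ and }x,y\text{ near }x_0 .$$

In flat coordinates on $O$, each component of $(\nabla_x+\nabla_y)R$ is again a symmetric double wave with zero diagonal. It vanishes in the range just displayed. By Lemma 2, it vanishes for $|t|<\delta+2\kappa$ near every point of the diagonal. Applying (F2) in each variable gives

$$(\nabla_x+\nabla_y)R=0\qquad\text{for }|t|<\delta+\kappa\text{ and }d_O(x,y)<\kappa/2 . \tag{5}$$

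**Step 4: a contradiction at the singular set.** Take $\epsilon$ much smaller than $\kappa$. Within distance $O(\epsilon)$ of one singular point, we find an open set $U$ and distinct regular points $y_1,y_2$, with $y_1$ generic, such that

$$R(t,x,y_1)=R(t,x,y_2)\qquad\text{for }x\in U,\ |t|<\delta+\kappa . \tag{6}$$

If $S$ has boundary, work in a small half-disc on an edge, and smooth $R$ in time. By (5), we may translate $x$ and $y$ together until one of them reaches the edge. The boundary condition then gives $R=0$ in the Dirichlet case. In the Neumann case it gives $\partial_{n,y}R=-\partial_{n,x}R=0$, where $n$ is normal to the edge. In both cases, (6) holds whenever $y_1-y_2$ is a small normal vector.

If $S$ has no boundary, let $p$ be a diffractive vertex, with angle $\alpha$. Take $x$ at distance about $\epsilon$ from $p$, and $y_1$ at distance about $\epsilon/10$. Move $y_1$ around $p$ through the angle $2\pi$, and call the endpoint $y_2$. Since $2\pi$ is not a multiple of $\alpha$, we have $y_2\ne y_1$. Apply the same displacements to $x$. It traverses a small circle away from $p$ and returns to its starting point. By (5), $R$ is constant during this motion, which proves (6).

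By (6) and (F2), the measures $\nu_{y_1}$ and $\nu_{y_2}$ agree within distance $\delta+\kappa$ of $U$. Choose $\gamma\in E$ with $d(y_1,\gamma y_1)=\delta$, and assume by symmetry that $\gamma\in\Lambda$. Then $\nu_{y_2}$ has positive mass at $\gamma y_1$, so $\gamma y_1\in\Lambda y_2$. Thus $\pi(y_1)=\pi(y_2)$, which is impossible for small $\epsilon$ because $\pi$ is a covering map.

Hence $\Lambda=\Lambda'$, and $\tau$ extends to an isometry. ∎

### B.4 Proof of Theorem 1

Isometries preserve signatures, so only the forward implication needs proof.

**Surfaces with a vertex.** Suppose that $M$ has a vertex. Let $G(x)=(p_{t_1}(x,x),p_{t_2}(x,x))$ be the map from Proposition 1, and define $G'$ on $M'$ with the same times. The critical values of $G'$ on $M'_{\rm reg}$ form a null set by Sard's theorem. So does the image of the singular set, since $G'$ is smooth along each open boundary edge. Discard the preimages of these two sets under $G$, together with the singular points of $M$ and the critical points of $G$. The discarded set is null.

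Every remaining pair with $s_M(x)=s_{M'}(x')$ lies on the graph of one of countably many analytic diffeomorphisms $\tau=(G')^{-1}\circ G$, each defined on a small disc. If $\tau$ preserves signatures on its whole disc, then it extends to an isometry by Propositions 1 and 2. Otherwise, the points at which it preserves signatures lie in the zero set of a nonzero analytic function. Discarding these countably many null sets proves the theorem with $N'=\emptyset$.

If only $M'$ has a vertex, we exchange the surfaces.

**Surfaces without a vertex.** Now both surfaces are quotients by wallpaper groups without rotations. Such a quotient is either a torus, with constant signature, or has reflections or glides whose axes are all parallel, say horizontal. In the second case, (4) shows that the signature depends only on the height, analytically and nonconstantly.

Two tori with the same signature are isospectral, hence isometric (Berger et al., 1971), and translations act transitively on them. If exactly one surface is a torus, the matching points of the other form a null set, which we discard.

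If neither is a torus, choose $t$ for which both functions $p_t(x,x)$ are nonconstant, and discard their critical heights. The argument above, now in one variable, reduces us to a signature-preserving local diffeomorphism $\tau$ of heights. Statement $(*)$ holds for $\tau$, and the nonconstant functions have the form $4(y-c)^2+\ell^2$.

The difference of two such functions with different $c$ is a nonconstant affine function, so $\tau$ is affine. Their leading coefficients then force it to have slope $\pm1$. As in Section B.3, the induced isometry of the plane conjugates $\Gamma$ to $\Gamma'$. Horizontal translations commute with both groups, so we can compose with one to take $x$ to $x'$. ∎

## C Proofs of Universality

Fix a countable family of compactly supported continuous filters that determines locally finite measures on $[0,\infty)$. Let $z(M,x)\in\mathbb R^{\mathbb N}$ list the corresponding features in (1). Then $z(M,x)$ determines $s_M(x)$.

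*Proof of Corollary 1.* Apply Theorem 1 to every pair of surfaces in the collection, and remove all the null sets. On a Borel set of full measure, the target is then constant on the fibers of $z$. By Lusin's separation theorem, it is a Borel function of $z$ there. Bounded continuous piecewise linear functions of finitely many coordinates are dense in $L^2$ of the law of $z$, and they are ReLU networks. ∎

*Proof of Corollary 2.* Consider the averages in (2), with $\phi$ bounded, continuous and piecewise linear. By Theorem 1, non-isometric surfaces give different laws of $z$, so these averages separate them.

They are also continuous in the edge lengths. Under piecewise affine identifications, the metric and the area density vary uniformly. After conjugation to a fixed $L^2$ space, the Laplacians therefore vary continuously in the norm resolvent sense. Each $h(L)$ has locally bounded rank, so it varies continuously in trace norm, and its diagonal varies continuously in $L^1$. Continuity of the averages follows because $\phi$ is bounded and Lipschitz.

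By the Stone–Weierstrass theorem, the target is a uniform limit of polynomials in finitely many averages. A network $\rho$ approximates each such polynomial on the compact range of those averages. ∎

## D Proof of Theorem 2

Fact (F3), and hence the bound (3), holds for every smooth metric. We identify vectors and covectors using $g$.

We first claim that if a $g$-geodesic loop at $x$ has outgoing unit directions $a$ and $b$ at its two ends, with $a\ne\pm b$, then $a+b$ is a slope at $x$.

The wave kernel is a Lagrangian distribution with nowhere vanishing principal symbol (Duistermaat and Guillemin, 1975). For $t>0$ and $\sigma=1$, its Lagrangian consists of the covectors $(t,x,y;1,a,b)$ given by geodesics of length $t$ with end directions $a$ at $x$ and $b$ at $y$. Sliding either endpoint along the geodesic moves it in direction $a$ or $b$. These directions span the plane, so the Lagrangian is transverse to $\{x=y\}$ at our loop.

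By transverse composition (Hörmander, Theorem 25.2.3), a small microlocal piece of the kernel restricts to a Lagrangian distribution with nonzero symbol at $(t,x;1,a+b)$. In dimension two, the only decompositions of $a+b$ into unit vectors are $(a,b)$ and $(b,a)$. The kernel is symmetric in $x$ and $y$, so these two pieces have the same restriction. They cannot cancel, and the claim follows.

Now fix any point $x$ and any $g$-unit vectors $a\ne\pm b$ there. A dense orbit passes arbitrarily close to both $(x,a)$ and $(x,-b)$. The two strands cross near $x$ and form a loop, whose slope is close to $\pm(a+b)$. The two metrics have the same slopes, so (3) gives $|a+b|_{g'}\le2$.

Letting $b\to a$, we see that every $g$-unit covector has $g'$-norm at most one. Equivalently, $g'\ge g$ on tangent vectors. The two areas are equal because $e_0=1/\text{area}$, so $g'=g$. ∎

## E A Useful Lemma

**Lemma 2.** *Let $O$ be a connected surface with a local isometry into $\mathbb R^2$. Let $R$ be a double wave on $\mathbb R\times O\times O$ that is symmetric in $x,y$ and vanishes on the diagonal. Suppose that $R=0$ for $|t|<T$ and $x,y$ near some point $x_0$. Then, for every $x_1\in O$ and $T'<T$, we have $R=0$ for $|t|<T'$ and $x,y$ near $x_1$.*

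*Proof.* Convolve in $t$ with a mollifier of small support. By (F3), the result is smooth. The neighborhood obtained below does not shrink with the mollifier, so we may assume that $R$ is smooth.

**Vanishing to infinite order.** Near the diagonal, put $X=(x+y)/2$ and $Y=(x-y)/2$. Then $R$ is even in $Y$, and

$$\nabla_X\cdot\nabla_YR=0,\qquad \Delta_YR=(4\partial_t^2-\Delta_X)R .$$

For $\xi,\eta\in\mathbb R^2$ and $\xi^\perp=(-\xi_2,\xi_1)$, the polynomial $|\xi|^2\eta_i\eta_j-\xi_i^\perp\xi_j^\perp|\eta|^2$ is divisible by $\xi\cdot\eta$. The quotient is $\pm(\xi_1\eta_1-\xi_2\eta_2)$ when $i=j$, and $\xi_1\eta_2+\xi_2\eta_1$ when $i\ne j$. Therefore

$$\Delta_X\,\partial_{Y_i}\partial_{Y_j}R=\partial^\perp_{X_i}\partial^\perp_{X_j}(4\partial_t^2-\Delta_X)R .$$

The right side has no derivatives in $Y$. Iterating, and using $R=0$ at $Y=0$, we obtain

$$\Delta_X^{\,n}\,\partial_Y^\mu R\big|_{Y=0}=0\qquad\text{for }|\mu|=2n .$$

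Derivatives of odd order vanish at $Y=0$ by symmetry. For each fixed $t$, every function $\partial_Y^\mu R|_{Y=0}$ is thus polyharmonic on $O$, and hence real analytic. When $|t|<T$ it vanishes near $x_0$, so it vanishes on all of $O$. In particular, $R$ vanishes to infinite order at $(x_1,x_1)$ for $|t|<T$.

**Vanishing nearby.** Place $x_1$ at the origin. Let $w(t,x)$ be a smooth solution of the wave equation that vanishes to infinite order at $x=0$ for $|t|<T$. By Asgeirsson's mean value theorem (John, 1955), the mean of $w(t,\cdot)$ over the circle $|x|=r$ is

$$\frac1\pi\int_{-r}^r\frac{w(t+s,0)}{\sqrt{r^2-s^2}}\,ds .$$

Applying this to the spatial derivatives of $w$ shows that all their circular means vanish for small $r<T-|t|$. So $w(t,\cdot)$ is orthogonal to every derivative of every radial test function $f(|z|^2)$ supported in that range, where $z$ is the complex coordinate. We have $\partial_z^nf(|z|^2)=\bar z^nf^{(n)}(|z|^2)$, and $f^{(n)}$ is arbitrary. Together with the conjugate identity, this shows that every angular Fourier coefficient of $w$ vanishes. Hence $w=0$ for small $x$ with $|t|+|x|<T$.

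Apply this first to each function $\partial_y^\mu R(t,x,0)$, and then to $R(t,x,\cdot)$ with $x$ fixed. We obtain $R=0$ for small $x,y$ with $|t|+|x|+|y|<T$. ∎
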